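# Fisher distances between mixtures of ECD: separated components and the exact diameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—The component-wise information metric was proposed as a substitute for the Fisher information metric on mixtures of elliptically-contoured distributions (ECD). This paper asks how far apart two mixtures can be in the Fisher metric itself. The space of mixtures with at most $K\ge2$ components is shown to have diameter exactly $2\pi$ and radius exactly $\pi+2\arcsin(K^{-1/2})$. This holds for generalized Gaussian and Student mixtures in any dimension, and for every generator in dimension at least two. These values follow from a formula for the Fisher distance between two mixtures whose components either coincide or are well separated. The formula is an assignment problem in the square roots of the weights, with an explicit error bound. For such mixtures, at distances bounded away from $2\pi$, every nearly shortest path stays close to a curve that removes and creates components without moving them.**

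***Index Terms*— elliptically-contoured distribution, mixture, information metric, Fisher–Rao distance, diameter**

## I. Introduction

Elliptically-contoured distributions (ECD) include the multivariate generalized Gaussian (MGGD) and Student (MSTD) distributions [1]. Their finite mixtures are standard models for heterogeneous, heavy-tailed data [2]. The Fisher information metric gives such a model an intrinsic distance [3], which has been used, for single MGGD, to discriminate textures [4]. For mixtures, this metric has no closed form. Zhou, Said and Berthoumieu [5] therefore replaced it with a component-wise information metric, under which the square roots of the weights move on a sphere and each component moves on its own manifold. This raises a question about the metric that was replaced: *how far apart can two mixtures be in Fisher distance, and along which paths is that distance travelled?*

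In the space of all densities, the Fisher distance is explicit and at most $\pi$ [6]. It bounds from below the distance within any model. Formulas and bounds for particular models are given in [7], [8]. For mixtures, geodesics were computed numerically in [9], and Wasserstein-type substitutes were developed in [10], [11]. The closest earlier work is by Cortés Oyarce and Petrache [12]. They prove that the Fisher metric of a Gaussian mixture converges, as the means separate, to the complete-data metric (the Fisher metric when labels are observed). They identify this limit as the link of a product of cones, and compute its curvature.

These results leave the distance undetermined. First, the lower bound from [6] cannot exceed $\pi$. Second, the complete-data metric gives only an upper bound. Third, the convergence in [12] requires weights bounded below and covariances in a compact set. A path between two separated mixtures may let weights vanish, merge components, or stretch one component over several others. A sharp lower bound has to account for all such paths.

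Such a bound is proved here. To the best of my knowledge, the following results are new.

- When components either coincide or are well separated, the Fisher distance equals an explicit function of the weights, up to an explicit error. When the separation comes from the scatter matrices, the error bound is uniform over generators and dimensions.
- Mixtures with at most $K\ge2$ components form a space of diameter exactly $2\pi$. This holds for MGGD and MSTD in any dimension, and for any generator in dimension at least two.
- Between separated mixtures at distance bounded away from $2\pi$, nearly shortest paths stay close to great circles of the sphere of weights, with a component exchanged whenever its square-root weight changes sign.

Section II defines the distance. Section III constructs the paths that give the upper bound. Section IV states the matching lower bound and its consequences. Section V gives examples and a comparison with the component-wise metric. Complete proofs are in the supplementary material.

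## II. Formulation of the Problem

Fix a generator $g$ and a nonempty set of shape parameters $\beta$. Let $\mathcal Q$ be the family of densities on $\mathbb R^p$

$$q(x)=c(\beta)\,[\det\Sigma]^{-1/2}\,g\big((x-\mu)^\dagger\Sigma^{-1}(x-\mu),\beta\big)\tag{1}$$

where the location $\mu$ and the positive-definite scatter matrix $\Sigma$ are unrestricted. MGGD have $g(\delta,\beta)=e^{-\delta^\beta/2}$ and MSTD have $g(\delta,\beta)=(1+\delta/\beta)^{-(p+\beta)/2}$, with $\beta>0$. Both satisfy the following condition, which is assumed only where stated.

**(R)** For each $\beta$, the function $u\mapsto\ln g(e^u,\beta)$ is concave and non-increasing.

Let $\mathcal M_K$ be the set of mixtures of at most $K$ members of $\mathcal Q$. As in [5], the weights are written $w_k=r_k^2$. Two elements of $\mathcal M_K$ are then

$$f=\sum_{k=1}^K r_k^2\,q_k\qquad f'=\sum_{k=1}^K r_k'^2\,q_k'\tag{2}$$

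where $r,r'$ belong to the unit sphere $S^{K-1}$ and have non-negative entries. The index $k$ is called a slot. Slots of zero weight are allowed.

A path in $\mathcal M_K$ is a family $(f_t)$ such that $\sqrt{f_t}$ is continuous in $L^2(\mathbb R^p)$. Its length is twice the $L^2$ length of $\sqrt{f_t}$. For a regular parametric path this is the usual Fisher length, since

$$4\,\|\partial_t\sqrt{f_t}\|^2=\mathbb E_{f_t}\big[(\partial_t\ln f_t)^2\big]$$

The Fisher distance $d_K(f,f')$ is the infimum of the lengths of paths from $f$ to $f'$ within $\mathcal M_K$. The Hellinger distance is $\|\sqrt f-\sqrt{f'}\|$.

The overlap (Bhattacharyya coefficient) of two densities is $B(f,f')=\int\sqrt{ff'}$. The classical lower bound is

$$d_K(f,f')\ge2\arccos B(f,f')\tag{3}$$

The aim is to evaluate $d_K$ for separated components, and to find its largest value.

## III. The sphere of signed weights

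The method of [5] updates $r$ on the whole sphere $S^{K-1}$, although the signs of the $r_k$ do not affect the mixture. Here, the sign records which of two components occupies a slot.

Let $\sigma$ be a permutation of $\{1,\dots,K\}$. For $z\in\mathbb R^K$, with positive and negative parts $z_k^\pm\ge0$, put

$$F_\sigma(z)=\sum_{k=1}^K\Big[(z_k^+)^2\,q_k+(z_k^-)^2\,q'_{\sigma(k)}\Big]\tag{4}$$

At most one term in each bracket is non-zero, so $F_\sigma$ maps $S^{K-1}$ into $\mathcal M_K$.

Let $\epsilon_{kl}=+1$ if $q_k=q'_l$ and $r_kr'_l>0$, and let $\epsilon_{kl}=-1$ otherwise. Define $r^\sigma\in S^{K-1}$ by

$$r^\sigma_k=\epsilon_{k\sigma(k)}\,r'_{\sigma(k)}$$

Then $F_\sigma(r)=f$ and $F_\sigma(r^\sigma)=f'$. A great-circle arc from $r$ to $r^\sigma$ thus gives a path from $f$ to $f'$. Optimizing over $\sigma$ leads to the linear assignment problem

$$d_*=2\arccos\Big(\max_\sigma\sum_{k=1}^K\epsilon_{k\sigma(k)}\,r_k\,r'_{\sigma(k)}\Big)\tag{5}$$

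*Proposition 1 (upper bound):* If $K\ge2$, then $d_K(f,f')\le d_*\le2\pi$ for all $f,f'\in\mathcal M_K$.

This is the elementary half of the problem. It can also be obtained from the complete-data metric of [12] and the distance formula for spherical joins [13]. Passing through zero mass, instead of transporting it, is familiar from the Hellinger–Kantorovich distance [14].

Suppose $f$ and $f'$ share no component, and have $n$ and $n'$ positive weights. List these in increasing order as $w_{(i)}$ and $w'_{(i)}$, and put $m=\max(n+n'-K,0)$. The rearrangement inequality solves (5):

$$d_*=2\arccos\Big(-\sum_{i=1}^m\sqrt{w_{(i)}\,w'_{(m+1-i)}}\Big)\tag{6}$$

## IV. The Fisher distance

The main result is that, for separated components, no other path does appreciably better than those of Section III. Separation is measured by the bridging coefficient

$$b(q,q')=\sup_{h\in\mathcal Q}\ \min\{B(h,q),B(h,q')\}\tag{7}$$

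This is small when no single member of the family overlaps both $q$ and $q'$. Taking $h=q$ shows that $B(q,q')\le b(q,q')$ on $\mathcal Q$.

*Proposition 2 (distance formula):* Let $K\ge2$. In (2), assume that the components of positive weight are distinct within each mixture. Assume that $b(q,q')\le\kappa$ for any two distinct densities among the positively weighted components of $f$ and $f'$. Then

$$0\le\cos\frac{d_K(f,f')}2-\cos\frac{d_*}2\le8K\kappa\tag{8}$$

In particular, $0\le d_*-d_K(f,f')\le4\pi\sqrt{K\kappa}$.

No lower bound on the weights is needed. The hypothesis concerns only the two endpoints, and paths may use arbitrary locations, scatter matrices and shapes.

Two quantities are used to bound $b$. Let $q,q'$ have parameters $(\mu,\Sigma,\beta)$ and $(\mu',\Sigma',\beta')$, and let $e^{l_1},\dots,e^{l_p}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. The first quantity compares the scatter matrices up to scale:

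$$J(\Sigma,\Sigma')=\min_{y\in\mathbb R}\ \sum_{i=1}^p\ln\cosh\frac{y+l_i}2\tag{9}$$

The second also detects differences of scale and location. With $s_v^2=v^\dagger\Sigma v$ and $s_v'^2=v^\dagger\Sigma'v$, it is

$$D=\max_{v\ne0}\ \max\Big\{\frac{s_v}{s'_v},\ \frac{s'_v}{s_v},\ \frac{|v^\dagger(\mu-\mu')|}{s_v+s'_v}\Big\}\tag{10}$$

*Proposition 3 (separation):*

(i) For $p\ge2$ and any generator,

$$B(q,q')\le\sqrt2\,e^{-J/8}\qquad b(q,q')\le\sqrt2\,e^{-J/32}\tag{11}$$

(ii) Assume (R), and let $0<\eta<1$. Let $Y$ be the first coordinate of an ECD with $\mu=0$ and $\Sigma=I$. Choose $T\ge1$ such that $\mathbb P(|Y|>T)\le\eta$ and $\mathbb P(|Y|\le1/T)\le\eta$ for both shapes $\beta,\beta'$. If $D>(2T^2/\eta)^{2/\eta}$, then $b(q,q')\le3\sqrt\eta$.

Consider MGGD or MSTD in a fixed dimension, with $\beta,\beta'$ in a compact subset of $(0,\infty)$. Then $T$ can be chosen uniformly. Moreover, by affine invariance and compactness, $B$ is bounded away from zero when $D$ is bounded. So $b\to0$ if and only if $B\to0$, and the hypothesis of Proposition 2 just says that distinct components have small overlap.

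*Proposition 4 (diameter and radius):* Let $K\ge2$, and assume that $p\ge2$ or that (R) holds. For $1\le n,n'\le K$ and $m=\max(n+n'-K,0)$,

$$\sup_{f\in\mathcal M_n,\ f'\in\mathcal M_{n'}}d_K(f,f')=2\arccos\Big(-\frac m{\sqrt{nn'}}\Big)\tag{12}$$

In particular, $\mathcal M_K$ has diameter $2\pi$. Its radius is

$$\inf_{f\in\mathcal M_K}\ \sup_{f'\in\mathcal M_K}d_K(f,f')=\pi+2\arcsin\frac1{\sqrt K}\tag{13}$$

and the infimum is attained at every single ECD.

The diameter is therefore twice that of the space of all densities, however large $K$ is. The last result shows that the paths of Section III are essentially the only short ones.

*Proposition 5 (nearly shortest paths):* For each $\tau>0$, there are positive constants $\delta_0$ and $C$, depending only on $\tau$, with the following property. Under the hypotheses of Proposition 2, suppose $d_*\le2\pi-\tau$. Consider a path from $f$ to $f'$ of length at most $d_*+\varepsilon$, where $\varepsilon\ge0$ and $\delta=\varepsilon+K\kappa\le\delta_0$. Then there is a permutation $\sigma$ such that

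(i) $\langle r,r^\sigma\rangle\ge\cos(d_*/2)-C\delta$;

(ii) each point of the path is within Hellinger distance $C\delta^{1/4}$ of the image, under $F_\sigma$, of the shorter great-circle arc from $r$ to $r^\sigma$.

## V. Examples and comparison

Let $K=2$, with four distinct components, and let $w,w'\le1/2$ be the smaller weights of the two mixtures. As $\kappa\to0$, the distance tends to

$$d_*=\pi+2\arcsin\sqrt w+2\arcsin\sqrt{w'}$$

The corresponding path removes the lighter component of $f$, transfers all the mass to the heavier component of $f'$, and then creates the remaining one.

A shared component is not always kept. Take $f=(1-w)q_1+wq_3$ and $f'=(1-w)q_2+wq_3$. The two permutations in (5) give the values $2w-1$ and $-2\sqrt{w(1-w)}$. The second is larger exactly when $w<\sin^2(\pi/8)\approx0.146$. Below this threshold, in the separated limit, short paths remove $q_3$, use its slot for the transfer, and rebuild it afterwards.

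Spare slots shorten the distance, as shown in Table I, which is computed from (12).

TABLE I: Supremum of $d_K$ between two four-component mixtures

| $K$ | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|
| supremum | $2\pi$ | $\approx1.540\pi$ | $4\pi/3$ | $\approx1.161\pi$ | $\pi$ |

In high dimension, separation does not require distant locations or ill-conditioned matrices. Suppose that, for any two distinct components, the eigenvalues of $\Sigma^{-1}\Sigma'$ include $\gamma p$ disjoint pairs with ratio at least $\lambda>1$. Convexity of $\ln\cosh$ gives

$$J\ge2\gamma p\,\ln\cosh\big(\tfrac14\ln\lambda\big)\tag{14}$$

The error in (8) is then at most $12K[\cosh(\frac14\ln\lambda)]^{-\gamma p/16}$. It decays exponentially in $p$, even if all locations are equal. These constants have not been optimized.

The component-wise metric behaves differently. For MGGD and MSTD with $p\ge2$, Table II of [5] gives $I_{\Sigma,1}\ge1/4$. Thus the component-wise length of a path is at least half the affine-invariant length of each $\Sigma_k/(\det\Sigma_k)^{1/p}$, whatever the weight $w_k$. The component-wise distance is therefore unbounded, and no constant multiple of $d_K$ dominates it. The two geometries use the same sphere of weights, but in the Fisher geometry a component can be exchanged at no cost when its weight vanishes.

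The restriction $K\ge2$ is necessary. For $p\ge2$, cut a path in $\mathcal M_1$ into pieces of length at most $2$. The endpoints of each piece have $B\ge1/2$, hence $J<9$ by (11). The triangle inequality for $\sqrt J$ (see the supplementary material) gives $\sqrt J\le3(1+d_1/2)$. So $\mathcal M_1$ has infinite diameter.

## VI. Conclusion

For separated components, the Fisher distance between mixtures of ECD reduces to an assignment problem on the sphere of square-root weights. It then depends, up to an explicit error, only on the weights and on which components are shared. This determines the diameter and radius of the mixture space for $K\ge2$, for every generator when $p\ge2$ and for MGGD and MSTD in all dimensions. The formula does not evaluate the distance when distinct components overlap substantially. In that case, the bounds (3) and $d_K\le d_*$ remain valid, but may be far apart.

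## Supplementary Material

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L^2$ norm. Two standard facts are used: $B$ is multiplicative under products, and it cannot decrease when the same statistic is applied to both distributions.

### A. Proof of Proposition 1

At each point $x$, the number $\sqrt{F_\sigma(z)(x)}$ is the Euclidean norm of the vector with the $2K$ entries $z_k^+\sqrt{q_k(x)}$ and $z_k^-\sqrt{q'_{\sigma(k)}(x)}$. Apply the reverse triangle inequality to this norm, and integrate over $x$. Since $(a^+-\tilde a^+)^2+(a^--\tilde a^-)^2\le(a-\tilde a)^2$ for real $a,\tilde a$, this gives

$$\big\|\sqrt{F_\sigma(z)}\big\|=|z|\qquad\big\|\sqrt{F_\sigma(z)}-\sqrt{F_\sigma(\tilde z)}\big\|\le|z-\tilde z|\tag{15}$$

As $K\ge2$, a great-circle arc of length $\arccos\langle r,r^\sigma\rangle$ joins $r$ to $r^\sigma$. By (15), its image is a path of length at most twice this value. Optimizing over $\sigma$ proves the proposition. ∎

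*Remark.* Suppose all endpoint weights are positive, and any two members of $\mathcal Q$ are joined by a path of finite length. Zero weights can then be avoided. Replace each $|z_k|$ by $\max(|z_k|,a)$, for small $a>0$, and renormalize. This does not lengthen the curve of weights. When $z_k$ changes sign, pause and move $q_k$ to $q'_{\sigma(k)}$. Its weight is then at most $a^2$, so this adds length $O(a)$.

### B. Proof of Proposition 2

Let $\phi_1,\dots,\phi_N$, with $N\le2K$, be the distinct components of positive weight in $f$ and $f'$. The lower bound on $d_K$ uses only that they are probability densities with the following properties.

**(H1)** $B(\phi_i,\phi_j)\le\kappa$ for $i\ne j$.

**(H2)** Each $h\in\mathcal Q$ satisfies $B(h,\phi_j)>\kappa$ for at most one $j$.

Consider a path from $f$ to $f'$ of length $2\ell<2\pi$. If there is none, then $d_K\ge2\pi\ge d_*$, and the lower bound holds.

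*Step 1: unfolding the path.* This is the usual cone construction [13]. Parameterize the square root of the path by $L^2$ arc length, as $V:[0,\ell]\to L^2$. For $t\in[0,1]$, write

$$(1-t)+te^{\mathrm i\ell}=\lambda(t)e^{\mathrm i\omega(t)}\qquad U(t)=\lambda(t)\,V(\omega(t))$$

where $\omega$ increases from $0$ to $\ell$. Since $V$ lies on the unit sphere, the angle between $V(\omega)$ and $V(\tilde\omega)$ is at most $|\omega-\tilde\omega|$. The law of cosines gives, with $c=2\sin(\ell/2)$,

$$\|U(t)-U(\tilde t)\|\le c\,|t-\tilde t|\qquad\|U(t)\|^2=1-t(1-t)c^2\tag{16}$$

*Step 2: reduction to a sparse path.* Put $y_j(t)=\langle U(t),\sqrt{\phi_j}\rangle$. By (H1), the Gram matrix of the $\sqrt{\phi_j}$ has norm at most $1+2K\kappa$. Thus $y$ is Lipschitz with constant

$$c'=c\sqrt{1+2K\kappa}\le c+2K\kappa\tag{17}$$

At each time, $U^2=\sum_{k=1}^Ka_k^2h_k$, where $h_k\in\mathcal Q$, $a_k\ge0$ and $\sum a_k^2\le1$. Therefore $U\le\sum a_k\sqrt{h_k}$, and

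$$y_j\le\sum_{k=1}^Ka_k\,B(h_k,\phi_j)$$

By (H2), at most $K$ indices $j$ have $B(h_k,\phi_j)>\kappa$ for some $k$. For every other index, $y_j\le\sqrt K\kappa$. Define

$$x_j(t)=\big(y_j(t)-\sqrt K\kappa\big)^+$$

The path $x$ is $c'$-Lipschitz and has at most $K$ positive coordinates at each time.

Now consider $t=0$. If $\phi_j=q_k$ with $r_k>0$, then $r_k\sqrt{q_k}\le\sqrt f\le\sum_ir_i\sqrt{q_i}$ and (H1) give

$$r_k\le y_j(0)\le r_k+\sqrt K\kappa$$

In this case, say that slot $k$ carries coordinate $j$, and put $\tilde r_k=x_j(0)$. For slots of zero weight, put $\tilde r_k=0$. If $j$ is not carried by a slot of $f$, then $y_j(0)\le\sqrt K\kappa$, so $x_j(0)=0$. Define $\tilde r'$ in the same way at $t=1$. Then

$$|\tilde r-r|\le K\kappa\qquad|\tilde r'-r'|\le K\kappa\tag{18}$$

*Step 3: lifting to signed weights.* Ordering the times at which coordinates disappear and appear is an idea also used for geodesics in tree space [15].

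Let $P$ be the set of coordinates that stay positive on all of $[0,1]$. Each $j\in P$ is carried by one slot $k$ of $f$ and one slot $l$ of $f'$. Match them by $\sigma(k)=l$, and put $\xi_k=x_j$. There remain $M=K-\#P$ slots on each side.

For a remaining slot $k$ of $f$, let $s_k$ be the first zero of its coordinate, or $s_k=0$ if $\tilde r_k=0$. For a remaining slot $l$ of $f'$, let $t_l$ be the last zero of its coordinate, or $t_l=1$ if $\tilde r'_l=0$. Sort both lists in increasing order. Then

$$s_{(i)}\le t_{(i)}\qquad i=1,\dots,M\tag{19}$$

Indeed, suppose that $t_{(i)}<t<s_{(i)}$. At least $M-i+1$ coordinates outside $P$ are positive on $[0,t]$, and at least $i$ are positive on $[t,1]$. No coordinate is in both groups, since it would then belong to $P$. Together with $P$, this gives at least $K+1$ positive coordinates at time $t$, a contradiction.

Complete $\sigma$ by matching the remaining slots in sorted order. For such a pair $l=\sigma(k)$, let $\xi_k$ be

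- the coordinate carried by $k$, on $[0,s_k)$;
- zero, on $[s_k,t_l]$;
- $\epsilon_{kl}$ times the coordinate carried by $l$, on $(t_l,1]$.

By (19), this defines a continuous function.

Between consecutive switching times, each entry of $\xi$ is either zero or a coordinate of $x$, up to sign. These coordinates are distinct, by the argument used for (19). Hence $\xi:[0,1]\to\mathbb R^K$ is $c'$-Lipschitz. Its endpoints are $\xi_k(0)=\tilde r_k$ and $\xi_k(1)=\epsilon_{k\sigma(k)}\tilde r'_{\sigma(k)}$.

*Step 4: conclusion.* Put $\Delta=2\sin(d_*/4)$. By (5), $|r-r^\sigma|\ge\Delta$. By (17) and (18),

$$\Delta-2K\kappa\le|r-r^\sigma|-2K\kappa\le|\xi(1)-\xi(0)|\le c'\le c+2K\kappa\tag{20}$$

Taking the infimum over paths gives

$$\sin(d_K/4)\ge\sin(d_*/4)-2K\kappa$$

Together with Proposition 1 and the identity $\cos2u=1-2\sin^2u$, this proves (8). The final assertion follows from the inequality $\cos u-\cos v\ge2(v-u)^2/\pi^2$, valid for $0\le u\le v\le\pi$. ∎

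### C. Proof of Proposition 3

*Part (i).* Let $X_1,X_2$ be independent with density $q$. The vector $\Sigma^{-1/2}(X_1-X_2)$ is rotation-invariant and almost surely non-zero. So the direction of $X_1-X_2$ has the same law as the direction of a vector distributed as $N(0,\Sigma)$. This is the angular central Gaussian law [16], whose density is denoted $a_\Sigma$. It depends neither on the location nor on the generator. Consequently,

$$B(q,q')^2\le B(a_\Sigma,a_{\Sigma'})\tag{21}$$

To bound the right-hand side, compute the overlap of $N(0,\Sigma)$ and $N(0,e^y\Sigma')$ in two ways. By simultaneous diagonalization, it equals

$$G(y)=\prod_{i=1}^p\Big[\cosh\frac{y+l_i}2\Big]^{-1/2}$$

On the other hand, given the direction $u$, the two squared norms are scaled $\chi^2_p$ variables. Their scales have ratio $e^{y+\psi(u)}$, where $\psi(u)=\ln(u^\dagger\Sigma^{-1}u/u^\dagger\Sigma'^{-1}u)$. Therefore

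$$G(y)=\int\sqrt{a_\Sigma(u)\,a_{\Sigma'}(u)}\ \Big[\cosh\frac{y+\psi(u)}2\Big]^{-p/2}du$$

Integrating over $y$ removes $\psi$:

$$\int_{\mathbb R}G=B(a_\Sigma,a_{\Sigma'})\,Z\qquad Z=\int_{\mathbb R}[\cosh(y/2)]^{-p/2}dy$$

By (9), $G\le e^{-J/2}$, so $G\le e^{-J/4}\sqrt G$. Hölder's inequality with $p$ factors, followed by $\cosh(y/2)\ge\cosh^2(y/4)$, gives

$$\int\sqrt G\le\int[\cosh(y/2)]^{-p/4}dy\le\int[\cosh(y/4)]^{-p/2}dy=2Z$$

Hence $B(a_\Sigma,a_{\Sigma'})\le2e^{-J/4}$. With (21), this proves the first bound in (11).

Sra [17] proved that $\sqrt S$ is a metric on positive-definite matrices, where

$$S(\Sigma,\Sigma')=\ln\det\frac{\Sigma+\Sigma'}2-\frac12\ln\det(\Sigma\Sigma')$$

Here $J(\Sigma,\Sigma')=\min_yS(\Sigma,e^y\Sigma')$, and $S$ is unchanged when both arguments are multiplied by the same scalar. It follows that $\sqrt J$ satisfies the triangle inequality. For any $h\in\mathcal Q$, with scatter matrix $\Sigma_h$, one of $J(\Sigma_h,\Sigma)$ and $J(\Sigma_h,\Sigma')$ is thus at least $J(\Sigma,\Sigma')/4$. Applying the first bound to that pair gives the second.

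*Part (ii).* Let $Y_0$ be the first coordinate of an ECD with $\mu=0$, $\Sigma=I$ and any shape. Its density is even, and non-increasing on $(0,\infty)$, because $g$ is non-increasing.

Moreover, $\ln|Y_0|$ has a log-concave density. For $p=1$, this is immediate from (R). For $p\ge2$, that density is proportional to

$$z\mapsto\int_{\mathbb R}e^{z+(p-1)u}\,g(e^{2z}+e^{2u},\beta)\,du$$

The function $\ln(e^{2z}+e^{2u})$ is convex, so the integrand is jointly log-concave by (R). Marginals of log-concave functions are log-concave [18], which proves the assertion.

Now suppose that some $h\in\mathcal Q$ has overlap greater than $3\sqrt\eta$ with both $q$ and $q'$. Project all three distributions on a direction $v$. Let $\nu,\nu',\nu_h$ be the projected locations, and write $s=s_v$, $s'=s'_v$. Consider

$$A=\{y:\ |y-\nu|\le Ts,\ \ |y-\nu_h|\ge s/T\}$$

For a symmetric unimodal law, an interval of given length has greatest mass when it is centered. The choice of $T$ therefore gives $q(A^c)\le2\eta$. By Cauchy–Schwarz,

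$$3\sqrt\eta<B(h,q)\le\sqrt{h(A)}+\sqrt{q(A^c)}$$

so that $h(A)>\eta$.

If $|\nu-\nu_h|\ge Ts$, unimodality gives $h(A)\le Ts/(|\nu-\nu_h|+Ts)$. In all cases, therefore,

$$|\nu-\nu_h|\le Ts/\eta\tag{22}$$

On $A$, it follows that $s/T\le|y-\nu_h|\le2Ts/\eta$. Thus, under $h$, the variable $\ln|y-\nu_h|$ has probability greater than $\eta$ in the interval of length $W=\ln(2T^2/\eta)$ starting at $\ln(s/T)$. The same holds with $s'$ in place of $s$.

Each of these two intervals contains a point where the density of this variable exceeds $\eta/W$. By log-concavity, it exceeds $\eta/W$ between these points, which are at least $|\ln(s/s')|-W$ apart. Since the total mass is one,

$$|\ln(s/s')|\le W+W/\eta\le2W/\eta$$

Finally, (22) and its counterpart for $q'$ give $|\nu-\nu'|\le T(s+s')/\eta$. As $v$ was arbitrary, $D\le(2T^2/\eta)^{2/\eta}$. This is the contrapositive of (ii). ∎

### D. Proof of Proposition 4

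List $n$ weights of $f$ and $n'$ weights of $f'$, allowing zeros. Since $\epsilon_{kl}\ge-1$, Proposition 1 shows that the right-hand side of (6) bounds $d_K$ from above, even if some components are shared. The $m$ smallest of $n$ weights sum to at most $m/n$. By Cauchy–Schwarz,

$$\sum_{i=1}^m\sqrt{w_{(i)}w'_{(m+1-i)}}\le\frac m{\sqrt{nn'}}$$

with equality for uniform weights. This is the upper bound in (12).

One can choose any finite number of components whose bridging coefficients, with each other and with a given finite subset of $\mathcal Q$, are arbitrarily small. If $p\ge2$, take $\Sigma_j=\mathrm{diag}(R^j,1,\dots,1)$ with $R\to\infty$. Then (14), applied to the extreme pair of eigenvalues, shows that $J\to\infty$, and Proposition 3(i) applies. Under (R), take locations tending to infinity and away from each other, with scatter and shape fixed, and use Proposition 3(ii). With uniform weights on $n+n'$ such components, Proposition 2 gives the lower bound in (12).

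The case $n=1$, $n'=K$ shows that each single ECD is within $2\arccos(-K^{-1/2})$ of every mixture. This is the value in (13).

Conversely, fix any $f=\sum r_k^2q_k$ and any $\kappa>0$. Choose $q'_1,\dots,q'_K$ whose bridging coefficients, with each other and with all the $q_k$, are at most $\kappa/\sqrt K$. For every density $h$,

$$B(h,f)\le\sum_kr_kB(h,q_k)\le\sqrt K\,\max_kB(h,q_k)$$

Hence the densities $f,q'_1,\dots,q'_K$ satisfy (H1) and (H2). Apply Steps 1–4 of Section B, treating $f$ as a single density of weight one and taking $f'=K^{-1}\sum q'_l$. They give

$$\cos\big(d_K(f,f')/2\big)\le-K^{-1/2}+8K\kappa$$

Letting $\kappa\to0$ proves (13). ∎

### E. Proof of Proposition 5

Take $\delta_0\le\min(1,\tau/2)$. The path then has length $2\ell\le2\pi-\tau/2$, so Section B applies, and $\|U(t)\|\ge\sin(\tau/8)$. All $O$-constants below are absolute.

The length assumption gives $c\le\Delta+\varepsilon/2$. By (20), the numbers $c$, $c'$, $|r-r^\sigma|$ and $|\xi(1)-\xi(0)|$ all equal $\Delta+O(\delta)$. Since $\langle r,r^\sigma\rangle=1-|r-r^\sigma|^2/2$, this proves (i).

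Because $\xi$ is $c'$-Lipschitz,

$$\begin{aligned}|\xi(t)-(1-t)\xi(0)-t\xi(1)|^2&=(1-t)|\xi(t)-\xi(0)|^2+t|\xi(t)-\xi(1)|^2-t(1-t)|\xi(1)-\xi(0)|^2\\&\le t(1-t)\big(c'^2-|\xi(1)-\xi(0)|^2\big)=O(\delta)\end{aligned}$$

Put $z(t)=(1-t)r+tr^\sigma$. By (16) and (18),

$$|\xi-z|=O(\sqrt\delta)\qquad|z|^2=1-t(1-t)|r-r^\sigma|^2=\|U\|^2+O(\delta)\tag{23}$$

Fix $t$, and define

$$H=\sum_k\Big(\xi_k^+\sqrt{q_k}+\xi_k^-\sqrt{q'_{\sigma(k)}}\Big)$$

By Step 3, the non-zero terms involve distinct densities $\phi_j$, each with coefficient $x_j\le y_j$. Therefore $\langle U,H\rangle\ge|\xi|^2$ and $\|H\|^2\le(1+2K\kappa)|\xi|^2$. With (23), this gives

$$\|U-H\|^2\le\|U\|^2-|\xi|^2+2K\kappa|\xi|^2=O(\sqrt\delta)$$

Pointwise, $H\ge\sqrt{F_\sigma(\xi)}\ge0$. Consequently,

$$\big\|H-\sqrt{F_\sigma(\xi)}\big\|^2\le\|H\|^2-|\xi|^2=O(\delta)$$

Combining these estimates with (15) and (23) yields $\|U-\sqrt{F_\sigma(z)}\|=O(\delta^{1/4})$.

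For $\delta_0$ small enough, (23) shows that $z$ never vanishes. Then $z/|z|$ traces the shorter arc from $r$ to $r^\sigma$, and

$$\Big\|\frac U{\|U\|}-\sqrt{F_\sigma(z/|z|)}\Big\|\le\frac{2\,\big\|U-\sqrt{F_\sigma(z)}\big\|}{\|U\|}=\frac{O(\delta^{1/4})}{\sin(\tau/8)}$$

The square root of each point of the original path equals $U(t)/\|U(t)\|$ for some $t$. This proves (ii). ∎
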